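# Ordered Adversaries and the Cost of Learning the Outcomes on a Shared Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Do-All problem, $p$ crash-prone stations on a shared channel have to perform $t$ tasks. Klonowski, Kowalski and Mirek introduced *ordered adversaries*, whose crashes must follow a partial order. They also distinguished *completing* Do-All, where the tasks only have to be performed, from *solving* it, where every surviving station must learn all outcomes. Their algorithm for general orders only completes the problem. We show that its work bound cannot be extended to solving, and we determine the expected work of solving, up to a constant factor, for every partial order.

Our lower bounds allow collision detection and messages of any length. They assume that an outcome has at least $(\log p)/\sqrt t$ bits. The matching algorithm needs no collision detection. It knows the order, but not the placement of the stations in it, and sends at most $\sqrt t$ outcomes per message.

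For orders on $f$ stations with no anti-chain larger than $k$, the worst-case complexity is
$$\Theta\Big(t+p\sqrt t+p\min\big\{t,\;k,\;\sqrt{tp/(p-f)}\big\}\Big),$$
and one algorithm attains it with no knowledge of the order, $k$ or $f$. For example, against the Weakly-Adaptive adversary with $t=p$ and $p-f=\sqrt p$, completing takes work $O(p^{3/2}\log p)$, while solving takes $\Theta(p^{7/4})$.

**Keywords:** Do-All, Shared channel, Ordered adversaries, Crash failures, Randomized algorithms, Work complexity, Lower bounds.

## 1 Introduction

The Do-All problem of Dwork, Halpern and Waarts [5] asks $p$ crash-prone processors to perform $t$ independent tasks. We study it on a shared channel, where a message is delivered only if its sender transmits alone. Efficiency is measured by *work*, the total number of available processor steps [7].

The most efficient algorithms in this setting confirm progress by collisions. A group of stations performs the same tasks and then transmits simultaneously. The collision is either detected by the channel or inferred with the help of a leader. It shows that the tasks were performed, but it does not carry their results. Klonowski, Kowalski and Mirek [8, Section 2.6] point this out. They call the problem *completed* when all tasks have been performed, and *solved* when the operational stations also know the outcomes.

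We ask how far their bounds for ordered adversaries can be strengthened from completing to solving.

### 1.1 Previous work

Write $B=t+p\sqrt t$, let $f<p$ bound the number of crashes, and put $g=p-f$.

Chlebus, Kowalski and Lingas [3] proved that completing Do-All requires work $\Omega(B)$. With collision detection, $O(B)$ suffices under any crashes. Without it, they obtained $\Theta(B+p\min\{t,f\})$ against the Strongly-Adaptive adversary.

Klonowski, Kowalski and Mirek [8] introduced ordered adversaries. Their algorithm GrubTEch simulates collision detection with a leader. It completes Do-All with expected work $O(B+p\min\{t,k,p/g\}\log p)$ against orders whose anti-chains have at most $k$ elements, and they show that this is optimal up to the logarithm. Their algorithm ROBAL has expected work $O(t+p\sqrt t\log p)$ against linear orders. It is the only one of their algorithms that they describe as able to solve the problem.

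We know of no earlier lower bound for solving on this channel beyond those inherited from completing.

### 1.2 Related work

**Ordered adversaries and task performing.** Kowalski and Mirek [10] studied consensus against ordered adversaries. Jobs of arbitrary length on a shared channel were considered in [9]. Fischer and Gelles [6] studied task completion under crashes in the congested clique.

**Learning an input together.** Solving Do-All resembles the Download problem of Augustine et al. [1, 2], in which every honest peer must learn an array stored at an external source. In that model many peers can communicate at once, and the main cost is the number of queries. The difficulty here comes from contention for the channel.

### 1.3 Our results

All our lower bounds assume $w$-bit outcomes with $w\sqrt t\ge\log p$. This covers one-bit outcomes when $t\ge\log^2p$, and outcomes of $\log p$ bits for every $t$. Our upper bounds use messages that hold one identifier or at most $\sqrt t$ outcomes. This is more than the $O(\log p)$ bits allowed in [8], and Section 7 gives the tight additional cost of shorter messages.

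**Every order.** For a partial order $P$ we define a quantity $\Psi(P)$ by a sampling experiment on $P$. Solving requires expected work $\Omega(\Psi(P))$, even with collision detection (Theorem 1). An algorithm that knows $P$ achieves $O(\Psi(P))$ without collision detection (Theorem 2). Thus collision detection, which reduces the cost of completing to $\Theta(B)$, saves at most a constant factor in solving against any known order.

**The classes of [8].** Evaluating $\Psi$ gives Table 1. The term $p/g$ is replaced by $\sqrt{tp/g}$. For some parameters, solving is more expensive than completing by a factor $\Omega(t^{1/4}/\log p)$ (Corollary 1). For linear orders, on the other hand, solving costs only $\Theta(B)$.

| Adversary | Completing, no collision detection | Solving, either channel (this paper) |
|---|---|---|
| Linearly-Ordered | $O(t+p\sqrt t\log p)$ [8] | $\Theta(B)$ |
| Weakly-Adaptive | $O(B+p\min\{t,p/g\}\log p)$ [8] | $\Theta(B+p\min\{t,f,\sqrt{tp/g}\})$ |
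| $k$-Chain- or $k$-Thick-Ordered | $O(B+p\min\{t,k,p/g\}\log p)$ [8] | $\Theta(B+p\min\{t,k,\sqrt{tp/g}\})$ |
| A known order $P$ | bounded through its thickness [8] | $\Theta(\Psi(P))$ |
| Strongly-Adaptive | $\Theta(B+p\min\{t,f\})$ [3] | $\Theta(B+p\min\{t,f\})$ |

*Table 1: Expected work, under the assumptions above.*

**Techniques.** The square root has a simple explanation. Suppose the adversary crashes every lone transmitter that it is allowed to crash. In $T$ rounds about $Tg/p$ stations are heard, and each has performed at most $T$ tasks. So $T^2g/p$ must be of order $t$.

For a general order this strategy can be poor, because one crash may force many others. The adversary must decide online whom to silence and whom to tolerate. We show that one rule is optimal up to a constant factor. Let $S$ be the set of stations that have tried to transmit alone. For a suitable price $\lambda$, the adversary keeps alive the largest permitted set $Q$ that maximizes $|Q|-\lambda|Q\cap S|$.

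Several ingredients are borrowed. Crashing lone transmitters under a random choice of crash-prone stations comes from [3, 8]. So do recruiting stations by random transmissions and letting them report in turn. The set $Q$ is a maximum-weight closure [11], and its monotonicity is an instance of Topkis's lattice argument [12].

### 1.4 Document structure

Section 2 gives the model, and Section 3 defines $\Psi$. Section 4 proves the lower bound, and Section 5 presents the algorithm. Section 6 treats specific adversaries, and Section 7 treats short messages. Section 8 concludes.

## 2 Shared channel model and the problem

### 2.1 Stations and communication

There are $p$ synchronous stations with identifiers $1,\dots,p$. They know $p$ and $t$ and start together. A station is *operational* until it crashes or halts. A round has three parts.

1. Each operational station tosses coins, chooses at most one task, and decides whether and what to transmit.
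2. The adversary sees everything so far, including these decisions, and may crash stations.
3. The remaining stations *act*: they carry out their decisions, receive feedback, and may then halt.

If exactly one acting station transmits, it is *heard*, and all acting stations, including the sender, receive its message. Otherwise no message is received. With collision detection, stations can also tell a collision from silence. Message length is unrestricted until Section 7.

### 2.2 Adversaries

Let $(P,\preceq)$ be a partial order with $f<p$ elements. Let $V$ consist of $P$ and $g=p-f$ further *immune* elements. We call the elements of $V$ *positions*.

Before the execution, the *$P$-ordered adversary* secretly assigns the stations bijectively to the positions. It then crashes stations adaptively, subject to the crashed positions always forming a downward closed subset of $P$. We identify stations with their positions.

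The *thickness* of an order is the size of its largest anti-chain. Following [8], the *$k$-Thick-Ordered* adversary may choose any order with at most $f$ elements and thickness at most $k$. The *$k$-Chain-Ordered* adversary uses $k$ disjoint chains of total length $f$. The cases $k=1$ and $k=f$ give the *Linearly-Ordered* and *Weakly-Adaptive* adversaries. The *Strongly-Adaptive* adversary may crash any $f$ stations.

### 2.3 Tasks and outcomes

The input is $x=(x_1,\dots,x_t)$, where $x_i\in\{0,1\}^w$ and $w\ge1$. It is initially unknown to the stations. Performing task $i$ reveals $x_i$ to the station that performs it.

An algorithm *solves* Do-All if every station that does not crash eventually halts, and every station that halts outputs $x$. No error is allowed. Logarithms are binary. In lower bounds we assume
$$w\sqrt t\ge\log p.\tag{1}$$

### 2.4 Complexity measure

The work of an execution is the sum, over rounds, of the number of acting stations, including idle ones. We take its expectation over the coins, for the worst input and the worst adversary strategy. All constants hidden in asymptotic notation are absolute.

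## 3 Useful order-theoretic tools

### 3.1 The surplus

Let $\mathcal L$ consist of the empty set and all sets $V\setminus D$, where $D\subseteq P$ is downward closed. Its nonempty members are the possible sets of survivors. The family $\mathcal L$ is closed under union and intersection.

**Definition 1.** For an integer $\lambda\ge1$ and sets $S,Q\subseteq V$, let $v_S(Q)=|Q|-\lambda|Q\cap S|$. The *surplus* of $S$ is
$$F_\lambda(S)=\max_{Q\in\mathcal L}v_S(Q).$$

We omit the subscript $\lambda$ when it is fixed. Note that $F(\emptyset)=p$ and $0\le F(S)\le p-|S|$. We have
$$v_S(Q\cup Q')+v_S(Q\cap Q')=v_S(Q)+v_S(Q'),$$
so a union of maximizers is a maximizer. Let $Q(S)$ denote the largest maximizer.

**Lemma 1.** *Let $S\subseteq S'\subseteq V$.*

*(a) $F(S')\le F(S)$ and $Q(S')\subseteq Q(S)$.*

*(b) If $S'\setminus S$ is disjoint from $Q(S)$, then $F(S')=F(S)$.*

*(c) If $z\notin S$ and $z\in Q(S\cup\{z\})$, then $F(S\cup\{z\})\le F(S)-\lambda$.*

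*(d) $|Q(S)|=F(S)+\lambda|Q(S)\cap S|$. In particular, $|Q(S)\setminus S|\ge F(S)$.*

*Proof.* Write $Q=Q(S)$ and $Q'=Q(S')$. Since $v_{S'}\le v_S$, we have $F(S')\le F(S)$ and
$$v_S(Q\cup Q')-v_S(Q)=v_S(Q'\setminus Q)\ge v_{S'}(Q'\setminus Q)=v_{S'}(Q')-v_{S'}(Q\cap Q')\ge0.$$
So $Q\cup Q'$ maximizes $v_S$, which gives (a). In (b), $v_{S'}(Q)=v_S(Q)$. In (c), $F(S\cup\{z\})=v_S(Q(S\cup\{z\}))-\lambda$. Part (d) follows from the definition. ∎

### 3.2 The quantity $\Psi$

Let $z_1,z_2,\dots$ be independent uniform samples from $V$, and let $S_m=\{z_1,\dots,z_m\}$. From now on, $N$ ranges over the powers of two with $1\le N\le p$. Their sum is less than $2p$.

**Definition 2.** Let $M_\lambda(N)$ be the least $m$ with $F_\lambda(S_m)<N$, and let $\mu_\lambda(N)=\mathbb E\,M_\lambda(N)$. Put
$$a_\lambda(N)=\frac Np\,\mu_\lambda(N),\qquad G(\lambda)=\sum_N N\min\{t,a_\lambda(N)\},$$
$$\Psi(P)=p\sqrt t+\min_{\lambda\in\{1,2,\dots\}}\big(\lambda t+G(\lambda)\big).$$

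Informally, $\lambda t$ pays for the periods in which a $1/\lambda$ fraction of the survivors has been heard and can do useful work. The term $G(\lambda)$ pays for the remaining periods.

**Lemma 2.** *For $m=\lfloor\mu(N)/2\rfloor$ we have $\Pr[F(S_m)\ge N]\ge1/2$.*

*Proof.* This is clear for $m=0$. Otherwise call the probability $\pi$. If $M(N)>jm$, then by Lemma 1(a) each of the first $j$ blocks of $m$ samples has surplus at least $N$. This has probability $\pi^j$. So $\pi<1/2$ would give $\mu(N)\le m/(1-\pi)<2m$, a contradiction. ∎

## 4 The lower bound

In this section we assume (1) and allow collision detection. Fix an algorithm that solves Do-All.

### 4.1 What the stations can learn

Let $H_r$ be the set of stations heard in rounds $1,\dots,r$. For $v\in H_r$, let $\ell_r(v)$ be the last of these rounds in which $v$ is heard. Call round $r$ *early* if
$$r\le\frac t{16},\qquad |H_r|\le\frac{\sqrt t}{16},\qquad\sum_{v\in H_r}\ell_r(v)\le\frac t{16}.$$

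Stations that are never heard can still convey information through collisions and silence. The next lemma accounts for this.

**Lemma 3.** *There is an absolute constant $t_0\ge256$ such that the following holds for $t\ge t_0$. Fix all coins and a deterministic adversary strategy. Then for at most a $1/100$ fraction of the inputs does some station halt in an early round.*

*Proof.* Suppose station $u$ halts in an early round $r$. Record:

- $u$ and $r$;
- for each round up to $r$, whether it was silent, a collision, or a success;
- the pairs $(v,\ell_r(v))$ for $v\in H_r$;
- the outcomes of the tasks performed by $u$ up to round $r$, and by each $v\in H_r$ up to round $\ell_r(v)$, in the order in which they were obtained.

From this record we can simulate, round by round, station $u$ up to round $r$ and each $v\in H_r$ up to round $\ell_r(v)$. The only feedback not recorded is the message in a successful round. Its sender is among the stations being simulated, and is the only one of them that transmits. So the simulation produces that message. The record therefore determines the output of $u$, which is $x$.

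The number of records is at most
$$pt\cdot3^{t/16}\cdot(2pt)^{\sqrt t/16}\cdot2^{wt/8}.$$
By (1), its logarithm is at most $wt\,(1/10+1/16+1/8+o(1))$, where $o(1)$ depends only on $t$. For large $t$, at most $2^{wt/2}$ of the $2^{wt}$ inputs have a record. ∎

The following is the analogue of the absolute lower bound of [3].

**Lemma 4.** *Solving requires expected work $\Omega(B)$, even without crashes.*

*Proof.* Every task must be performed, since otherwise its outcome could be changed unnoticed. The first round costs $p$, which suffices for $t<t_0$. For $t\ge t_0$, all rounds $r\le\sqrt t/16$ are early. By Lemma 3, on a uniform input no station halts in these rounds with probability at least $0.99$. ∎

### 4.2 The adversary

Fix $\lambda$. The adversary assigns stations to positions uniformly at random. It maintains a set $Y$, initially empty, and keeps exactly $Q(Y)$ alive.

It intervenes only when exactly one station $z$ is about to transmit and $z\notin Y$. It then adds $z$ to $Y$. If $Q(Y)\ne\emptyset$, it crashes all stations outside $Q(Y)$, which may include $z$. If $Q(Y)=\emptyset$, it *resigns*. It does nothing more after resigning or after some station halts. By Lemma 1(a), this strategy is legal.

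**Lemma 5.** *Suppose that the adversary has not resigned by the end of round $r$, and no station has halted before round $r$. Let $W_r$ be the work of the first $r$ rounds. Then*
$$|H_r|\le p/\lambda\qquad\text{and}\qquad\sum_{v\in H_r}\ell_r(v)\le W_r/\lambda.$$

*Proof.* Let $Y_s$ be the value of $Y$ after round $s\le r$. The stations acting in round $s$ are exactly $Q(Y_s)$. The adversary never turns a collision into a success, so every heard station belongs to $Y$ when it is heard.

Consider the stations $v\in H_r$ with $\ell_r(v)\ge s$. Those in $Y_s$ lie in $Q(Y_s)\cap Y_s$. Each of the others joined $Y$ after round $s$ and survived the round in which it joined. By Lemma 1(c), it lowered the surplus by at least $\lambda$. Hence the total number of these stations is at most
$$|Q(Y_s)\cap Y_s|+F(Y_s)/\lambda=|Q(Y_s)|/\lambda.$$
Taking $s=1$ gives the first claim, and summing over $s$ gives the second. ∎

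We next describe how $Y$ evolves. Define the *ideal process* as follows. Let $Y^0=\emptyset$, and obtain $Y^{i+1}$ by adding to $Y^i$ a uniform element of $Q(Y^i)\setminus Y^i$. If that set is empty, put $Y^{i+1}=Y^i$.

**Lemma 6.** *For any fixed input and coins, the successive values of $Y$ can be coupled to be an initial segment of the ideal process.*

*Proof.* The execution so far is determined by the assignment of stations to the positions outside $Q(Y)\setminus Y$. Condition on that part of the assignment. The remaining stations are then assigned uniformly to $Q(Y)\setminus Y$. The identifier of the next station to join $Y$, if there is one, is already determined. Its position is therefore uniform in $Q(Y)\setminus Y$. When no further station joins, continue the process with independent randomness. ∎

**Lemma 7.** *Let $t\ge t_0$ and $X=\sum_{i=1}^{\lfloor t/16\rfloor}F(Y^i)$. With probability at least $1/8$,*
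$$X\ge\frac{G(\lambda)-128p}{512}.$$

*Proof.* Generate the ideal process from the samples $z_1,z_2,\dots$. In state $Y^i$, *accept* the next sample if it lies in $Q(Y^i)\setminus Y^i$, and skip it otherwise. Suppose $i$ of the first $m$ samples are accepted. By Lemma 1(a), $S_m\setminus Y^i$ is disjoint from $Q(Y^i)$. So $F(S_m)=F(Y^i)$ by Lemma 1(b).

Call $N$ *large* if $a(N)\ge64$. For such $N$, let $m=\lfloor\mu(N)/2\rfloor\ge\mu(N)/4$. Count a sample as a success if it is accepted, or if the surplus was already below $N$ before it. By Lemma 1(d), each sample is a success with conditional probability at least $N/p$. The number of successes among $m$ samples thus dominates a binomial variable with mean at least $a(N)/4\ge16$. By Chebyshev's inequality, it is at least $a(N)/8$ with probability at least $3/4$.

Together with Lemma 2, this gives an event $E_N$ of probability at least $1/4$ on which $F(S_m)\ge N$ and at least $a(N)/8$ of the first $m$ samples are accepted. On $E_N$, at least $\min\{t,a(N)\}/32$ terms of $X$ are at least $N$. Since $F\ge\frac12\sum_{N\le F}N$,
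$$64X\ge\sum_{N\text{ large}}N\min\{t,a(N)\}\,\mathbf 1_{E_N}.$$

Let $G'$ be the same sum without the indicators. Then $G'\ge G(\lambda)-128p$. The right-hand side lies in $[0,G']$ and has mean at least $G'/4$. It is therefore at least $G'/8$ with probability at least $1/8$. ∎

We can now prove the main lower bound.

**Theorem 1.** *Assume (1). For every order $P$, every algorithm that solves Do-All has expected work $\Omega(\Psi(P))$ against the $P$-ordered adversary. This holds even if the algorithm knows $P$, has collision detection, and sends messages of any length.*

*Proof.* If $t<t_0$, then $\Psi=O(p)$. In that case, and also when $\Psi\le512B$, Lemma 4 suffices. Otherwise put $\lambda=\lfloor\Psi/(4t)\rfloor$. Then
$$\lambda\ge\frac{\Psi}{8t}\ge\frac{64p}{\sqrt t},\qquad G(\lambda)\ge\Psi-p\sqrt t-\lambda t\ge\frac\Psi2,\qquad128p\le\frac\Psi4.$$

Run the adversary on a uniform input. By Lemmas 3, 6 and 7, with probability at least $1/8-1/100$ no station halts in an early round and $X\ge\Psi/2048$. Consider such an execution. Let $R\ge0$ be the number of rounds $r\le t/16$ that satisfy the hypothesis of Lemma 5. They form an initial segment of the execution.

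Suppose some station halts in round $R$. Then $R$ is not early. But $R\le t/16$ and $|H_R|\le p/\lambda\le\sqrt t/16$, so $\sum_v\ell_R(v)>t/16$. By Lemma 5, the work exceeds $\lambda t/16\ge\Psi/128$.

Otherwise, either $R=\lfloor t/16\rfloor$ or the adversary resigns in round $R+1$. At most one station joins $Y$ per round. So in each round $r\le R$ at least $F(Y^r)$ stations act. If the adversary resigns in round $R+1$, then $F(Y^i)=0$ for all $i>R$. In both cases the work is at least $X\ge\Psi/2048$.

By averaging, some fixed input and assignment force expected work $\Omega(\Psi)$. ∎

## 5 RAR — Recruit And Report

We now match Theorem 1 on the channel without collision detection.

### 5.1 Description of RAR

Operational stations keep identical copies of two lists. The list `TEAM` is initially empty. The list `TASKS` initially contains all tasks. An integer parameter $b\ge1$ limits the number of outcomes in a message. Until Section 7 we take $b=t$.

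The execution is divided into *steps* of six rounds.

> **Algorithm RAR, step $s=1,\dots,t$.**
>
> 1. *Private round.* Perform task $s$.
> 2. *Recruiting round.* Let $N$ be the value that the schedule assigns to step $s$. Transmit your identifier with probability $1/(512N)$. If a station outside `TEAM` is heard, append it to `TEAM`.
> 3. *Four reporting rounds.* Execute the next four rounds of procedure Report.
>
> Halt as soon as `TASKS` is empty, or at the end of step $t$.

Procedure Report is a simplified variant of Two-Lists [3]. It repeats the following epoch.

> **Procedure Report, one epoch.**
>
> 1. Let $d$ be the minimum of $b$, the length of `TEAM`, and $\lfloor\sqrt L\rfloor$, where $L$ is the length of `TASKS`. If $d=0$, the epoch is one idle round.
> 2. Give the first $d$ members of `TEAM` disjoint blocks of $d$ tasks from `TASKS`. They perform their blocks in $d$ rounds.
> 3. In $d$ further rounds, these members take turns transmitting their outcomes. If a member is heard, delete its block from `TASKS`. Otherwise delete the member from `TEAM`.

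A recruiting round with value $N$ is an *$N$-round*. *Stage* $j\ge0$ consists of steps $2^j,\dots,2^{j+1}-1$. For a given $\lambda$, let
$$\kappa_N=\big\lceil2^{20}(1+a_\lambda(N))\big\rceil.$$
We use two schedules. In both, any steps left over receive arbitrary values.

- The *tailored schedule* uses a $\lambda$ that attains the minimum in $\Psi(P)$. Each stage goes through the values $N$ in decreasing order, with $\kappa_N$ rounds for each, until the stage ends.
- The *fixed schedule* does not depend on $P$. Let $N_i$ be the $i$-th largest value of $N$, so that $p/2^i<N_i\le p/2^{i-1}$. Stage $j$ gives the value $N_i$ to $\lfloor2^j/(2i^2)\rfloor$ of its steps.

### 5.2 Analysis of RAR

**Lemma 8.** *RAR solves Do-All within $6t$ rounds under any pattern of crashes. Every operational station that has been heard in a recruiting round is in* `TEAM`.

*Proof.* A task leaves `TASKS` only when all operational stations receive its outcome. After step $t$, each operational station has performed every task itself. A member of `TEAM` is silent in its turn only if it has crashed. ∎

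All surviving stations halt together, so until then the operational stations form a member of $\mathcal L$. Fix $\lambda$. Let $S$ be the growing set of stations that have crashed or have been heard in a recruiting round. While the algorithm runs, at least $p-|S|\ge F(S)$ stations are operational.

**Lemma 9.** *Suppose a stage starts with at most $256N$ operational stations and contains at least $\kappa_N$ $N$-rounds. Conditioned on the past, with probability at least $3/4$, by the end of the stage either $F(S)<N$ or the algorithm has halted.*

*Proof.* Call an $N$-round of the stage *live* if it is executed and starts with $F(S)\ge N$. A live round starts with $n\in[N,256N]$ operational stations. Call it a *draw* if exactly one of them decides to transmit. With $q=1/(512N)$, this has probability
$$nq(1-q)^{n-1}\ge nq/2\ge2^{-10}.$$
The drawn station is uniform among the operational ones. It is either heard or crashed, so it is in $S$ at the end of the round.

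Generate the drawn stations from a fresh sequence $z_1,z_2,\dots$ of uniform samples from $V$. At each draw, read further entries until an operational station appears. The skipped entries are crashed stations, so every entry read is in $S$ by the end of that round. Once $M(N)$ entries have been read, no later round is live. Hence every draw, except possibly the last, ends at an entry with index at most $M(N)$.

The event $i\le M(N)$ is determined before $z_i$ is read. Given the past, $z_i$ is operational with probability at most $256N/p$. So the expected number of draws is at most $1+256a(N)$. The expected number of live rounds is then at most $2^{10}(1+256a(N))\le\kappa_N/4$. By Markov's inequality, all $N$-rounds of the stage are live with probability at most $1/4$. ∎

Let $n_s$ be the number of stations operational at the end of step $s$. It is zero once the algorithm halts. Put $Z=\sum_{s\ge1}n_s$. Then $Z\le pt$, and the work is at most $6(p+Z)$. Let $\rho_N$ be the number of executed steps that start with $F(S)\ge N$.

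In the next two lemmas, $K_N$ are numbers such that every stage of length at least $K_N$ contains at least $\kappa_N$ $N$-rounds. Put
$$K=\sum_NN\min\{t,K_N\}.$$

**Lemma 10.** $\ \sum_NN\,\mathbb E\rho_N\le\frac{6}{128}\,\mathbb EZ+24p+6K$.

*Proof.* Let $\sigma_N$ be the number of steps $s$ with $n_s>256N$. Let $j_0$ be the first stage with $2^{j_0}\ge\max\{\sigma_N+2,K_N\}$. Whether a stage is $j_0$ is known at its start, and Lemma 9 applies to stage $j_0$ and all later stages.

Let $j_0+J$ be the first of these stages for which the conclusion of Lemma 9 holds. Conditioned on the history before stage $j_0$, we have $\Pr[J\ge i]\le4^{-i}$, and so $\mathbb E\,2^J\le3/2$. Moreover $\rho_N<2^{j_0+J+1}$ and $2^{j_0}\le2(\sigma_N+2+K_N)$. Using also $\rho_N\le t$, we get
$$\mathbb E\rho_N\le6\big(\mathbb E\sigma_N+2+\min\{t,K_N\}\big).$$
It remains to note that
$$\sum_NN\sigma_N=\sum_s\ \sum_{N<n_s/256}N\le Z/128.\qquad∎$$

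**Lemma 11.** *The expected work of RAR is $O(p\sqrt t+pt/b+\lambda t+K)$.*

*Proof.* Give each reporting round of step $s$ the weight $n_s$. The total weight is $4Z$. In each epoch, assign to the $i$-th turn its own round and the $i$-th round of performing tasks. Call both rounds *wasted* if the turn is silent.

A station has at most one silent turn, and at most $s$ stations are recruited in the first $s$ steps. So these steps contain at most $2s$ wasted rounds. Since $n_s$ is non-increasing, summation by parts bounds the wasted weight by $2Z$. The other rounds therefore weigh at least $2Z$.

We now bound their weight from above. The last epoch, which may be interrupted, weighs at most $2p\sqrt t$. Consider any other epoch. Let $n$, $h$ and $L$ be the numbers of operational stations, members of `TEAM` and entries of `TASKS` at its start. Each of its rounds weighs at most $n$.

*Case 1: $d=\lfloor\sqrt L\rfloor$.* Each successful turn lowers the square root of the length of `TASKS` by at least $d/(2\sqrt L)\ge1/4$. There are at most $4\sqrt t$ such turns, of total weight at most $8p\sqrt t$.

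*Case 2: $d=b$.* There are at most $t/b$ successful turns, of total weight at most $2pt/b$.

*Case 3: $d=h>n/(2\lambda)$.* A successful turn deletes $d$ tasks and weighs at most $2n\le4\lambda d$. The total is at most $4\lambda t$.

*Case 4: $d=h\le n/(2\lambda)$.* This includes idle epochs. Let $A\in\mathcal L$ be the set of operational stations at the start of the epoch. By Lemma 8, $|A\cap S|\le h$. Hence
$$F(S)\ge n-\lambda h\ge\lceil n/2\rceil.$$
Charge the epoch to the largest $N\le\lceil n/2\rceil$. Then $n<4N$, and the epoch starts within the first $\rho_N$ steps. So the epochs charged to $N$ take at most $4\rho_N+2\sqrt t$ rounds, each of weight at most $4N$.

Adding up,
$$2Z\le26p\sqrt t+2pt/b+4\lambda t+16\sum_NN\rho_N.$$
By Lemma 10, the last term has expectation at most $\frac34\mathbb EZ+O(p+K)$. Since $\mathbb EZ$ is finite, the claim follows. ∎

**Theorem 2.** *On the channel without collision detection, against the $P$-ordered adversary, RAR solves Do-All with expected work*

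*(a) $O(\Psi(P))$ under the tailored schedule;*

*(b) $O(p\sqrt t+\lambda t+G^*(\lambda))$ under the fixed schedule, for every integer $\lambda\ge1$, where*
$$G^*(\lambda)=\sum_iN_i\min\{t,\,i^2a_\lambda(N_i)\}.$$

*Every message holds one identifier or at most $\sqrt t$ outcomes.*

*Proof.* For (a), take $K_N=\sum_{N'\ge N}\kappa_{N'}$. Exchanging the order of summation gives
$$K\le2\sum_NN\min\{t,\kappa_N\}=O(p+G(\lambda)).$$
For (b), take $K_{N_i}=2i^2\kappa_{N_i}$. Since $\sum_ii^2N_i=O(p)$, we get $K=O(p+G^*(\lambda))$. Now apply Lemma 11. ∎

## 6 How the bounds work for specific adversaries

### 6.1 Orders of bounded thickness

Let $1\le k\le f<p$, and put
$$T=\min\big\{t,\;k,\;\sqrt{tp/g}\big\}.$$

**Lemma 12.** *If $P$ consists of $k$ disjoint chains of total length $f$, each of length at most $\lceil f/k\rceil$, then $\Psi(P)=\Omega(pT)$.*

*Proof.* If $\lambda>pT/t$, then $\lambda t>pT$. So let $\lambda\le pT/t$, and take $m=\lfloor T/16\rfloor$ samples.

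Let $Q\in\mathcal L$ be obtained from $V$ by deleting every chain that contains a sample. Each chain has at most $2p/k$ elements, so $|Q|\ge7p/8$. Only immune samples lie in $Q$. Hence
$$\mathbb E\big[\lambda|Q\cap S_m|\big]\le\frac{pT}t\cdot\frac T{16}\cdot\frac gp\le\frac p{16}.$$
By Markov's inequality, $F(S_m)\ge3p/4$ with probability at least $1/2$. For the value $N\in(p/4,p/2]$, this gives $\mu(N)\ge(m+1)/2\ge T/32$. Therefore $G(\lambda)\ge pT/512$. ∎

**Lemma 13.** *If $P$ has at most $f$ elements and thickness at most $k$, then $\lambda t+G^*(\lambda)=O(B+pT)$ for some $\lambda$.*

*Proof.* *Case $T=t$.* Take $\lambda=1$ and use $G^*\le2pt$.

*Case $T=\sqrt{tp/g}$.* Let $y=t/T=Tg/p$. Since $T\le\min\{t,p\}$, we have $1\le y\le g$. Put $h=\lceil y/2\rceil\le y$ and $\lambda=\lceil p/h\rceil$. Then $\lambda t\le t+2pT$.

Every nonempty member of $\mathcal L$ contains all immune positions. So the surplus is zero once $h$ distinct immune positions have been sampled. There are at least $g$ of them, and $h-1<g/2$. Until that moment, each sample is therefore a new immune position with probability at least $g/(2p)$. Thus $\mu(N)\le2hp/g\le2T$ for all $N$, and $G^*=O(pT)$.

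*Case $T=k$.* Put $\lambda=\max\{2,\lceil p/\sqrt t\rceil\}$, so that $\lambda t=O(B)$. Extend the order to $V$ by placing the immune positions in a line above all of $P$. Members of $\mathcal L$ are upward closed in this order. Dilworth's theorem [4] states that a finite order of thickness at most $k$ can be partitioned into at most $k$ chains. It applies to the extended order.

Suppose the current sample set $S$ has $F(S)\ge N$. Write $Q=Q(S)$ and $R=Q\setminus S$. By Lemma 1(d) and $\lambda\ge2$, we have $|R|\ge N$ and $|R|\ge|Q|/2$. Call $z\in R$ *high* if at least $|R|/(2k)$ elements of $R$ are at or below $z$. Each chain contains fewer than $|R|/(2k)$ elements of $R$ that are not high. So the next sample is high with probability at least $N/(2p)$.

Let the next sample $z$ be high. If $z\in Q(S\cup\{z\})$, the surplus drops by at least $\lambda$. Otherwise everything at or below $z$ leaves $Q$, and $|Q|$ is multiplied by at most $1-1/(4k)$.

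Both $F$ and $|Q|$ are non-increasing, and $F\le|Q|\le p$. So at most $1+p/\lambda+4k\ln(p/N)$ of the first $M(N)$ samples are high. The expected number of them is at least $\mu(N)N/(2p)=a(N)/2$. Hence $a(N_i)\le2(1+\sqrt t+4ki)$, which gives $G^*=O(p\sqrt t+pk)$. ∎

Theorems 1 and 2(b), together with Lemmas 4, 12 and 13, give the following.

**Theorem 3.** *Assume (1), and let $1\le k\le f<p$. Against the $k$-Chain-Ordered or the $k$-Thick-Ordered adversary, the optimal expected work of solving Do-All is*
$$\Theta\Big(t+p\sqrt t+p\min\big\{t,\;k,\;\sqrt{tp/(p-f)}\big\}\Big),$$
*with or without collision detection. RAR with the fixed schedule attains this bound for all $k$ and $f$ simultaneously.*

In particular, no algorithm that solves the problem can have the work bound of GrubTEch.

**Corollary 1.** *Assume (1), $4\le t\le p^{4/3}$ and $p-f=\lceil p/\sqrt t\rceil$. Against the Weakly-Adaptive adversary, on the channel without collision detection, Do-All can be completed with expected work $O(p\sqrt t\log p)$, while solving it takes $\Theta(pt^{3/4})$.*

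*Proof.* The first bound is that of GrubTEch [8], stated in Section 1.1. For the second, apply Theorem 3 with $k=f\ge\lfloor p/2\rfloor=\Omega(t^{3/4})$ and $\sqrt{tp/g}=\Theta(t^{3/4})$. ∎

### 6.2 A hierarchical order

One motivation for ordered adversaries in [8] is a hierarchy in which a crash cuts off the levels below it. Let the positions form a complete binary tree with $p\ge3$ nodes. The root is immune, and every other node is preceded by its descendants.

**Theorem 4.** *Assume (1). For this order, the optimal expected work of solving Do-All, with or without collision detection, is*
$$\Theta\Big(t+\min\Big\{pt,\ \frac{p^2}{\log(2+p^2/t)}\Big\}\Big).$$

*Proof.* By Theorems 1 and 2(a), it suffices to estimate $\Psi$. Write $\Lambda=\log(2+p^2/t)$, and let leaves have height $1$. There are at most $2p/2^i$ nodes of height $i$, each with a subtree of size less than $2^i$. At most $p/2^i$ nodes have height greater than $i$.

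*Lower bound.* Always $\lambda t\ge t$, and $\lambda\ge p^2/t$ gives $\lambda t\ge p^2$. For smaller $\lambda$, put $h=\lfloor\log\lambda\rfloor+1=O(\Lambda)$. Obtain $Q\in\mathcal L$ by deleting the subtrees of all samples of height at most $h$.

In expectation, one sample deletes at most $2h$ nodes and contributes at most $\lambda/2^h\le1$ to $\lambda|Q\cap S_m|$. So for $m=\lfloor p/(12h)\rfloor$ we have $\mathbb E[p-F(S_m)]\le p/4$. Hence $F(S_m)\ge p/2$ with probability at least $1/2$. As in Lemma 12, $G(\lambda)=\Omega(p\min\{t,p/h\})$.

*Upper bound.* Take $\lambda=\lceil p/\sqrt t\rceil\le p$ and $c=\lfloor(\log\lambda)/2\rfloor$, so that $c+1=\Theta(\Lambda)$. The terms $p\sqrt t$ and $\lambda t$ are within the claimed bound, and $G\le2pt$. It remains to show $G=O(p^2/(c+1))$.

We have $\mathbb EF(S_m)\le\mathbb E[p-|S_m|]\le pe^{-m/p}$. Markov's inequality and Lemma 2 give $\mu(N)=O(p\log(2p/N))$. So the values $N<2p/2^c$ contribute $O(p^2(c+1)/4^c)$ to $G$.

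Now let $N\ge2p/2^c$, which forces $c\ge1$. Call a node *covered* if it lies in the subtree of a sample of height at most $2c$. Such a subtree has fewer than $\lambda$ nodes, and any $Q\in\mathcal L$ that meets it contains that sample. So $F(S_m)$ is at most the number of uncovered nodes.

At most $N/2$ nodes have height greater than $c$. Each other node has at least $c$ ancestors of height at most $2c$, so it is uncovered with probability at most $e^{-cm/p}$. Markov's inequality and Lemma 2 now give $\mu(N)=O((p/c)\log(2p/N))$. These values of $N$ contribute $O(p^2/c)$. ∎

### 6.3 The Strongly-Adaptive adversary

Without collision detection, the next bound is essentially that of [3]. We record that, for solving, it also holds with collision detection.

**Theorem 5.** *Assume (1). Against the Strongly-Adaptive adversary, the optimal expected work of solving Do-All is $\Theta(B+p\min\{t,f\})$ on either channel.*

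*Proof.* Let the adversary crash every lone transmitter during the first $\lfloor\min\{t,f\}/16\rfloor$ rounds. Nobody is heard, so these rounds are early, and at least $p/2$ stations remain uncrashed. Lemmas 3 and 4 give the lower bound.

For the upper bound, start RAR with all stations in `TEAM`. In the proof of Lemma 11 with $\lambda=1$, Case 4 never occurs, and the wasted weight is at most $2pf$. So the work is $O(B+pf)$. It is also at most $6pt$. ∎

## 7 Transition to short messages

Limiting the length of messages adds one term, which does not depend on the order.

**Theorem 6.** *Assume (1), and let messages have at most $\beta$ bits, where $\beta\ge\max\{w,\lceil\log p\rceil\}$. For every known order $P$, the optimal expected work of solving Do-All is $\Theta(\Psi(P)+ptw/\beta)$ on either channel.*

*Proof.* For the upper bound, apply Lemma 11 with the tailored schedule and $b=\lfloor\beta/w\rfloor$.

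For the lower bound, by Theorem 1 it suffices to prove $\Omega(ptw/\beta)$. We may assume that $t$ is large, since otherwise this term is $O(p)$. Fix the coins and let no station crash. Suppose a station halts in a round $r\le tw/(16\beta)$. Its output is determined by its identifier, by $r$, by at most $\beta+2$ bits of feedback per round, and by at most $w$ bits of its own outcomes per round. By (1), this is at most $\log(pt)+4\beta r\le wt/2$ bits. So on most inputs no station halts this soon. ∎

Thus messages of $w\lceil\sqrt t\rceil$ bits are as good as unbounded ones. If a message holds only $O(1)$ outcomes, it is optimal up to a constant factor for every station to perform all tasks itself.

## 8 Conclusions

Under assumption (1), we determined the expected work of solving Do-All against every ordered adversary. The bound of GrubTEch does not carry over from completing to solving, and collision detection does not close the gap. One surviving leader is enough to confirm that tasks were performed. Delivering their outcomes efficiently needs many stations that can be heard, and the surplus measures how long an order lets the adversary prevent this.

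**Open problems.** Can assumption (1) be removed, so that the lower bound also covers one-bit outcomes with $t<\log^2p$? What is the complexity when the stations need only some function of the outcomes? That question includes cases between completing and solving.
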